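# Lower bounds for computing the spectral value set abscissa and radius from eigenvalue searches and transfer function evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The criss-cross algorithms of Benner and Mitchell gain their speed by trading eigenvalue computations of order $2n$ for evaluations of the transfer function. In this paper, we determine how far this trade can go in the worst case, for a normalized class of single-input systems. We consider deterministic algorithms, in exact arithmetic, that learn about the output matrix only from values and derivatives of the transfer function and from the eigenvalues of the pencils associated with lines and origin-centered circles. For any fixed number of eigenvalue computations and $o(n)$ evaluations, the optimal error for the abscissa tends, as $n\to\infty$, exactly to that of plain bisection. For the radius, the same holds up to a factor of three. The threshold is sharp, as $2n+1$ evaluations can replace an eigenvalue computation. With $n^\beta$ evaluations, $0<\beta<1$, and $n$ large, $\Theta(\min\{\log n,\log(1/\delta)\})$ eigenvalue computations are necessary and sufficient for any accuracy $\delta\in[2^{-n},2^{-8}]$.

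## 1 Introduction

We start from a linear time-invariant system with input and output,

$$E\dot x=Ax+Bu,\qquad y=Cx+Du,\tag{1.1}$$

which has $n$ states, $m$ inputs, $p$ outputs, and an invertible matrix $E$. Its $\varepsilon$-spectral value set consists of all eigenvalues that a feedback $u=\Delta y$ with $\|\Delta\|_2\le\varepsilon$ can produce. The largest real part in this set is the *abscissa* $\alpha_\varepsilon$ and the largest modulus is the *radius* $\rho_\varepsilon$. They measure the robust stability of (1.1) and of its discrete-time counterpart.

The standard global methods for these quantities descend from an observation of Byers [Bye88]: the points where a line meets the boundary of the set can be found from an eigenvalue problem of order $2n$. For pseudospectra, Burke, Lewis, and Overton used such searches in a bisection method [BLO03a] and in the criss-cross method [BLO03b], which converges quadratically under a regularity assumption. Mengi and Overton [MO05] treated the radius using circles. See [NP26] for a recent survey.

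Benner and Mitchell [BM19] extended these algorithms to spectral value sets and gave the pencil for an arbitrary line. As in their work on the $\mathcal H_\infty$ norm [BM18], they also replaced many of the eigenvalue computations by much cheaper evaluations of the norm of the transfer function. On their spectral value set test problems, only one to four eigenvalue computations remain. This raises the question of whether a better choice of lines and evaluation points could *guarantee* such a small number. One could also hope to use the eigenvalues off the search curve, which are computed and then discarded. Particular methods for related problems are known to be slow on particular inputs, e.g., cutting planes for the numerical radius [Mit20], but we know of no lower bound for all algorithms built from these two operations.

In this work, we prove such a bound for deterministic algorithms. First, we show that $K$ searches and $Q$ evaluations do essentially no better than $K$ steps of bisection once $n/(Q+1)$ is large enough in terms of $K$. This holds even if each search reveals the norm of the transfer function along its entire curve. Second, we deduce that accuracy $\delta$ requires
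$$\Omega\big(\min\{\log(1/\delta),\ \log(n/(Q+1))\}\big)$$
searches when both logarithms are large. Third, we give upper bounds for the normalized single-input class that contains our examples. These show that neither the threshold $Q=o(n)$ nor the logarithmic dependence on $n$ can be improved in that class.

The results count searches and evaluations only, and they assume exact arithmetic. The constants are large, so they limit what can be proved and do not predict behavior at the dimensions tested in [BM19].

The closest earlier result that we know is Sikorski's theorem that bisection is optimal for finding a zero of a smooth function [Sik82]. Like that theorem, ours uses an adversary that builds the input while answering the algorithm (see also [NY83]). However, the usual step of adding a bump away from the sampled points is not available here. The squared norm of the transfer function must remain a sum of squared moduli of rational functions with prescribed poles, and it must remain exactly unchanged on whole curves. We meet both requirements by combining the pole shifting from the proof of Runge's theorem with a positivity argument in the spirit of Quillen [Qui68].

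The cost model is set up in §2. In §3, we show how to alter a system without altering what has been observed about it. The lower bound is proved in §4 and the upper bounds in §5, and §6 lists some open questions.

## 2 Spectral value sets and the cost model

Throughout, $m=1$, $E=I$, $D=0$, $\varepsilon=1$, and the matrices are complex. A lower bound for such systems also applies to any larger class. We write
$$G(z)=C(zI-A)^{-1}B,\qquad \varphi(z)=\|G(z)\|_2^2 .$$
The spectral value set is then [BM19, §2]
$$\sigma_\varepsilon=\sigma(A)\cup\{z\notin\sigma(A):\varphi(z)\ge1\}.$$

**Definition 2.1.** The class $\mathcal C_n$ consists of the systems of this form with $n$ states for which
$$\rho(A)\le\tfrac18,\qquad \tfrac14\le\alpha_\varepsilon\le\tfrac12,\qquad \rho_\varepsilon\le1 .$$

### 2.1 Searches

For a level $\gamma>0$, the pencils of [BM19] for the line $\operatorname{Re}z=x$ and the circle $|z|=r$ are $(\mathcal M,I)$ and $(\mathcal S,\mathcal T)$, where
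$$
\mathcal M=\begin{bmatrix}A-xI&\gamma^{-1}BB^*\\-\gamma^{-1}C^*C&-(A-xI)^*\end{bmatrix},\quad
\mathcal S=\begin{bmatrix}A&\gamma^{-1}BB^*\\0&rI\end{bmatrix},\quad
\mathcal T=\begin{bmatrix}rI&0\\\gamma^{-1}C^*C&A^*\end{bmatrix}.
$$
Other lines are handled by multiplying $A$ and $B$ by a unimodular number, which rotates the plane.

**Lemma 2.2.** *Let $z\notin\sigma(A)$ and $\chi(z)=(-1)^n|\det(zI-A)|^2(1-\gamma^{-2}\varphi(z))$. Then $\det(\mathcal M-\mathbf iyI)=\chi(z)$ for $z=x+\mathbf iy$, and $\det(\mathcal S-\zeta\mathcal T)=\zeta^n\chi(z)$ for $z=r\zeta$ with $|\zeta|=1$.*

*Proof.* The two matrices are $H$ and $\operatorname{diag}(I,\zeta I)H$, where
$$H=\begin{bmatrix}A-zI&\gamma^{-1}BB^*\\-\gamma^{-1}C^*C&-(A-zI)^*\end{bmatrix}.$$
Taking the Schur complement of $A-zI$ and using $\det(I-uB^*)=1-B^*u$ gives $\det H=\chi(z)$. ∎

Thus $\sigma(A)$ and the restriction of $\varphi$ to a curve determine the characteristic polynomials of that curve's pencils, for all levels at once.

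### 2.2 Algorithms

**Definition 2.3.** A *$(K,Q)$-algorithm* is a deterministic procedure that is given $A$ and $B$, makes at most $K$ searches and $Q$ evaluations in any adaptive order, and returns a real number.

1. A *search* specifies a level and either a line or a circle centered at the origin. It returns all eigenvalues of the pencil with their multiplicities, or reports that the pencil is singular.
2. An *evaluation* returns the vector $G(z)$ at a chosen $z\notin\sigma(A)$. A request for $G(z),G'(z),\dots,G^{(\nu)}(z)$ counts as $\nu+1$ evaluations.

All other computation is free. We denote by $e_\alpha(n,K,Q)$ and $e_\rho(n,K,Q)$ the infimum, over these algorithms, of the worst absolute error on $\mathcal C_n$ for the abscissa and the radius.

**Remark 2.4.** Three evaluations give the norm and its first and second derivatives. The abscissa iteration of [BM19], with finitely many root-finding steps, therefore fits this model. So does its radius iteration once the random seed is fixed. Eigenvectors of the pencils are not supplied, since a full eigendecomposition would disclose $C^*C$.

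## 3 Changing a system without changing its data

In §3 and §4, $A$ is the nilpotent shift with $Ae_j=e_{j+1}$ for $j<n$, and $B=e_1$. The matrix $C\in\mathbb C^{n\times n}$ is invertible, so the system is controllable and observable. We have
$$G(z)=Cv(z),\qquad \varphi(z)=v(z)^*C^*Cv(z),\qquad v(z)=(z^{-1},\dots,z^{-n})^T .$$

### 3.1 Forms and reserves

Let $\mathcal R=\operatorname{span}\{z^{-1},\dots,z^{-n}\}$. A *form* is a function $v^*Mv$ with $M$ Hermitian. The function determines $M$, and we apply $\succeq$ and $\succ$ to forms through their matrices. Every form $\varphi\succ0$ comes from an invertible $C$.

For $f_j\in\mathcal R$ and a matrix $X\succeq0$, we have $\sum X_{ij}f_i\bar f_j\succeq0$. In particular, for any scalars $\xi_j$,
$$\Big|\sum\xi_jf_j\Big|^2\preceq\Big(\sum|\xi_j|^2\Big)\sum|f_j|^2 .\tag{3.1}$$

**Definition 3.1.** Let $a\in\mathbb C$, $d>0$, $\theta>0$, $N\in\mathbb N$, and $w(z)=d/(z-a)$. Let $s$ be such that $sw^j\in\mathcal R$ for $0\le j\le N$. A form $\varphi$ *has the reserve* $(a,d,N,\theta,s)$ if
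$$\varphi\succeq\theta\sum_{j=0}^N|sw^j|^2 .$$
We call $a$ the center and $d$ the radius of the reserve.

A reserve imitates a pole of order $N$ at $a$, with the factor $s$ canceling the actual pole when $a\neq0$. We will show that it can be moved a short distance without being observed, at the price of dividing $N$ by nine.

### 3.2 Two auxiliary polynomials

The first polynomial is the maximally flat one of digital filter design [Her71].

**Lemma 3.2.** *For $N\ge1$, the polynomial*
$$\pi_N(x)=(1-x)^N\sum_{j=0}^{7N-1}\binom{N+j-1}{j}x^j$$
*has degree less than $8N$ and satisfies $\frac12\le|\pi_N(x)|\le\frac32$ for $|x|\le\frac12$.*

*Proof.* The sum is a truncation of the series for $(1-x)^{-N}$. Since $2^{-j}=(2/3)^j(3/4)^j$,
$$|1-\pi_N(x)|\le(3/2)^N(2/3)^{7N}\sum_{j\ge0}\binom{N+j-1}{j}(3/4)^j=(256/729)^N<\tfrac12 .\qquad∎$$

**Lemma 3.3.** *Let $\Gamma_1,\dots,\Gamma_k$ be lines or circles with*
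$$\sum_{j=1}^k\frac{d}{\operatorname{dist}(a,\Gamma_j)}\le\frac15,\tag{3.2}$$
*and put $t=(z-a)/d$. There is a function $L=\sum_{\mu,\nu=0}^k\ell_{\mu\nu}t^\mu\bar t^\nu$ that vanishes on all these curves, with $\ell_{\nu\mu}=\bar\ell_{\mu\nu}$, $\ell_{00}=1$, and $\sum_{(\mu,\nu)\ne(0,0)}|\ell_{\mu\nu}|\le\frac12$.*

*Proof.* Let $\tau_j=d/\operatorname{dist}(a,\Gamma_j)$. We claim that $\Gamma_j$ has an equation
$$1+\xi t+\bar\xi\bar t+\omega|t|^2=0,\qquad |\xi|\le\tau_j,\quad \omega\in\mathbb R,\quad|\omega|\le\tau_j^2 .$$
For a line, this holds with $|\xi|=\tau_j/2$ and $\omega=0$. For a circle with center $z_0$ and radius $R$, divide $|z-z_0|^2-R^2$ by its value at $a$. That value has modulus $\operatorname{dist}(a,\Gamma_j)\,(|a-z_0|+R)$, and the second factor is at least as large as both $|a-z_0|$ and $\operatorname{dist}(a,\Gamma_j)$. This proves the claim.

Let $L$ be the product of the $k$ left-hand sides. The moduli of its coefficients sum to at most $\prod(1+\tau_j)^2\le e^{2/5}<\frac32$. ∎

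### 3.3 Moving a reserve

**Theorem 3.4.** *Let $N\ge K\ge1$, and let $C$ be invertible with $\varphi=\|Cv\|_2^2$ having the reserve $(a,d,9N,\theta,s)$. Suppose that:*

- *$|a'-a|\le d/2$ and $0<d'\le d$;*
- *$\Gamma_1,\dots,\Gamma_k$, with $k\le K$, satisfy (3.2) for $a'$ and $d'$;*
- *$z_1,\dots,z_q$, with $q\le N$, are nonzero points, possibly repeated.*

*With $w=d/(z-a)$, define*
$$\theta'=4^{-K-1}\theta,\qquad s'=s\,Y\,\pi_N\!\Big(\frac{a'-a}{z-a}\Big),\qquad Y=\prod_{i=1}^q\frac{(z-z_i)\,w}{d+|z_i-a|}.\tag{3.3}$$
*Then there is an invertible $C'$ such that $\varphi'=\|C'v\|_2^2$ has the reserve $(a',d',N,\theta',s')$ and:*

1. *$\varphi'=\varphi$ on every $\Gamma_j\setminus\{0\}$;*
2. *at a point listed $\nu+1$ times, $C'v$ and $Cv$ agree together with their first $\nu$ derivatives;*
3. *$|s'|\le\frac32|s|$ for $|z-a|\ge d$, and $|\varphi'-\varphi|\le4\theta'|s'|^2$ for $|z-a'|\ge2d'$.*

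*Proof.* Put $w'=d'/(z-a')$ and $f_j=s'w'^j$ for $0\le j\le N$. We first express these functions through the old reserve. With $x=(a'-a)w/d$, we have
$$(1-x)\,w'=(d'/d)\,w,\qquad (z-z_i)\,w=d-(z_i-a)\,w .$$
By the first identity, $\pi_N(x)w'^j$ is a polynomial in $w$ of degree less than $8N$. By the second, $Y$ is a polynomial in $w$ of degree at most $q$. Hence $f_j=s\,h_j(w)$ for a polynomial $h_j$ of degree at most $9N$, and so $f_j\in\mathcal R$.

The same degree count shows that $s\,w^q\pi_N(x)w'^j\in\mathcal R$. Therefore
$$f_j\in\Big(\prod_{i=1}^q(z-z_i)\Big)\mathcal R .\tag{3.4}$$

For $|w|\le1$, we have $|Y|\le1$, $|x|\le\frac12$, and $|w'|\le2$. Lemma 3.2 then gives the first bound in assertion 3, as well as $|h_j(w)|\le\frac32\,2^j$. By Parseval's identity, the squared moduli of all coefficients of $h_0,\dots,h_{K-1}$ sum to at most $\frac94\sum_{j<K}4^j\le4^K$. By (3.1) and the old reserve,
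$$2\theta'\sum_{j=0}^{K-1}|f_j|^2\preceq2\theta'4^K\theta^{-1}\varphi=\tfrac12\varphi .\tag{3.5}$$

Now take $L$ from Lemma 3.3 with $t=1/w'$, and define
$$b=L\sum_{j=K}^N|f_j|^2,\qquad \varphi'=\varphi+2\theta'b .$$
Assertion 1 is immediate. Since $t^\mu f_j=f_{j-\mu}$ for $\mu\le K\le j$, we can write
$$b=\sum_{j=K}^N|f_j|^2+\sum_{i,l=0}^NX_{il}f_i\bar f_l,\qquad
X=\sum_{(\mu,\nu)\ne(0,0)}\ell_{\mu\nu}\sum_{j=K}^Ne_{j-\mu}e_{j-\nu}^T,\tag{3.6}$$
where the unit vectors are indexed from $0$ to $N$. The matrix $X$ is Hermitian. Each inner sum has norm one, so $\|X\|_2\le\frac12$. Thus $b$ is a form, and (3.5) gives
$$\varphi'\succeq\tfrac12\varphi+2\theta'\sum_{i,l=0}^N(I+X)_{il}f_i\bar f_l\succeq\tfrac12\varphi+\theta'\sum_{j=0}^N|f_j|^2 .$$
Hence $\varphi'\succ0$, and $\varphi'$ has the new reserve. If $|w'|\le\frac12$, then (3.6) gives $|b|\le\frac32\sum_j|f_j|^2\le2|s'|^2$, which completes assertion 3.

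It remains to choose $C'$. Let $M$ and $M'$ be the matrices of $\varphi$ and $\varphi'$. Let $V$ have as columns the values and derivatives of $v$ that occur in assertion 2. By (3.4), the corresponding values and derivatives of every $f_j$ vanish, so $(M'-M)V=0$ by (3.6). The matrices $M'^{1/2}V$ and $CV$ thus have the same Gram matrix, and $UM'^{1/2}V=CV$ for some unitary $U$. Take $C'=UM'^{1/2}$. ∎

## 4 The lower bound

After $K$ steps on the interval $[\frac14,\frac12]$, bisection has error at most $2^{-K-3}$. Our main result shows that this is all that can be guaranteed in high dimension.

**Theorem 4.1.** *There is an absolute constant $\kappa$ with the following property. Let $K\ge1$, $Q\ge0$, $0<\eta\le\frac12$, and*
$$n\ge(Q+1)\,2^{\kappa K/\eta}.$$
*For every $(K,Q)$-algorithm, there are two systems in $\mathcal C_n$ on which it receives identical answers, but whose abscissas, and also whose radii, differ by at least $(1-\eta)^{K+2}2^{-K-2}$. Consequently,*
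$$e_\alpha(n,K,Q),\ e_\rho(n,K,Q)\ \ge\ (1-\eta)^{K+2}\,2^{-K-3}.$$
*This remains true if each search returns the restriction of $\varphi$ to its curve. Both systems are controllable and observable, with $\|A\|_2,\|B\|_2,\|C\|_2\le1$.*

By Lemma 2.2, it suffices to treat the stronger searches. By appending unused searches, we may assume that exactly $K$ are made, along curves $\Gamma_1,\dots,\Gamma_K$. We set
$$P=\lceil400/\eta\rceil,\qquad T=(K+2)P+1,\qquad N_l=9^{T-l+1}T^2(Q+1)\quad(0\le l\le T).$$
Then $T\le1204K/\eta$ and $N_0+1\le16^T(Q+1)$. The choice $\kappa=5000$, which we have not tried to optimize, therefore ensures $n\ge N_0+1$.

### 4.1 Nested squares

To *shrink* a closed square is to scale it by $1-\eta$ about its center. Let $R_0$ be the result of shrinking $[\frac14,\frac12]+\mathbf i[\frac14,\frac12]$.

Given $R_{k-1}$, divide it into four equal squares. The curve $\Gamma_k$ misses the interior of at least one of them. Otherwise, it would have both a chord of positive slope and a chord of negative slope in the open first quadrant, which is impossible for a line or an origin-centered circle. Let $R_k$ be the result of shrinking a missed square.

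Denote the lower left corner of $R_k$ by $c_k$ and its side by $g_k$, and put $r_k=\eta g_k/32$. Then
$$g_k=(1-\eta)^{k+1}2^{-k-2},\qquad \tfrac14g_{k-1}\le g_k\le\tfrac12g_{k-1}.$$
The $k$th shrinking leaves a margin of $\eta g_{k-1}/4$. For $k\ge1$, this gives
$$\operatorname{dist}(R_k,\Gamma_k)\ge16r_k,\qquad \operatorname{Re}(c_k-c_{k-1}),\ \operatorname{Im}(c_k-c_{k-1})\ge8r_{k-1}.\tag{4.1}$$

We will also use an elementary fact. If $a$ lies in the closed first quadrant and both coordinates of $a'-a$ are at least $\tau\ge0$, then
$$\operatorname{Re}a'\ge\operatorname{Re}a+\tau,\qquad |a'|\ge|a|+\tau .\tag{4.2}$$

### 4.2 The complete adversary

A *move* is one application of Theorem 3.4, using the curves and points of all requests answered so far. A request for $\nu$ derivatives lists its point $\nu+1$ times. The routine `walk`$(c,d)$ makes $P$ moves, each with new radius $d$, which take the center to $c$ in equal increments.

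**Algorithm 1 (adversary).**

1. Start with $\varphi=\sum_{j=1}^n|r_0/z|^{2j}$, which has the reserve $(0,r_0,N_0,1,r_0/z)$.
2. Call `walk`$(c_0,r_0)$.
3. Run the given algorithm.
   - Answer each evaluation from the current $C$.
   - On receiving $\Gamma_k$, choose $R_k$, call `walk`$(c_k,r_k)$, and only then answer from the current $\varphi$.
4. When the algorithm halts, choose either $c=c_K$ or $c=c_K+(1+\mathbf i)g_K$.
5. Call `walk`$(c,r_K)$, and make one last move to the center $c+r_K/2$ with radius $r_K$.

There are $T$ moves in all. We verify that each one is permitted.

The radii never increase, and $N_{l-1}=9N_l$ with $N_l\ge\max\{K,Q\}$. A walk with radius $r_k$ has length at most $6g_k$, so its increments are at most $6g_k/P\le r_k/2$.

Suppose that $k\ge1$ searches have been answered before a move. The new radius is then at most $r_k$, and the new center $a'$ lies within $r_k/2$ of $R_k$. Since the squares are nested, (4.1) gives
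$$\operatorname{dist}(a',\Gamma_j)\ge15r_j\ge15\cdot2^{k-j}r_k\qquad(j\le k).$$
The sum in (3.2) is thus at most $2/15$, as required.

By assertions 1 and 2 of Theorem 3.4, no move changes an earlier answer. The algorithm is deterministic, so it makes the same requests, receives the same answers, and returns the same number for both final systems.

### 4.3 Locating the abscissa and radius

**Lemma 4.2.** *Let $r=r_K$. For either choice of $c$, the final system satisfies*
$$\operatorname{Re}c\le\alpha_\varepsilon\le\operatorname{Re}c+3r,\qquad |c|\le\rho_\varepsilon\le|c|+3r .$$

*Proof.* Let $(a_l,d_l,N_l,\theta_l,s_l)$ be the reserve after $l$ moves, so that $\theta_l=4^{-(K+1)l}\le16^{-l}$.

Suppose that $|z-a_l|\ge2d_l$ for all $0\le l\le T$. The initial form is at most $\frac13$ at $z$, and assertion 3 of Theorem 3.4 gives $|s_l(z)|\le\frac12(\frac32)^l$. The final form therefore satisfies
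$$\varphi(z)\le\tfrac13+\sum_{l\ge1}(9/64)^l<1 .$$
Hence $\sigma_\varepsilon$ is covered by the discs $|z-a_l|<2d_l$.

Both coordinates of the center are nonnegative and never decrease. If $d_l=r_k$ with $k<K$, then the coordinates of $a_l$ are at most those of $c_k$. By (4.1) and (4.2), the corresponding disc lies in $\{\operatorname{Re}z\le\operatorname{Re}c,\ |z|\le|c|\}$. All other reserves have radius $r$, and the coordinates of their centers are at most those of $c$, except for $a_T=c+r/2$. This proves the upper bounds.

For the lower bounds, it suffices to find a point with $\varphi>1$ on the horizontal segment $J=c+[r,\frac54r]$. By the preceding paragraph, every $z\in J$ satisfies $|z-a_l|\ge d_l$ for $l<T$. Also, $|z|\le1$ and $|z-a_l|\le1$. By (3.3) and Lemma 3.2,
$$|s_T(z)|\ge r\,2^{-T}\prod_{l=1}^T|Y_l(z)|\qquad(z\in J),$$
where $Y_l$ is the function $Y$ of move $l$.

The $Y_l$ have at most $TQ$ factors in total. On $J$, the factor belonging to a point $z_i$ has modulus at least
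$$\frac{r\,|z-z_i|}{2+|z-z_i|}\ge\frac r3\min\{1,|z-z_i|\}.$$
The mean of $\ln\min\{1,|z-z_i|\}$ over $J$ is smallest when $z_i$ is the midpoint of $J$, where it equals $\ln(r/8)-1$. Since $r\le1/256$, the mean logarithm of each factor's modulus is at least $\ln(r^2/(24e))\ge3\ln r$. Some $z_\star\in J$ therefore has $\prod_l|Y_l(z_\star)|\ge r^{3TQ}$.

Finally, $r/|z_\star-a_T|\ge\frac43>2^{1/3}$, $K+2\le T$, and $r\ge\eta4^{-K}/256\ge2^{-T}$. Keeping only the last term of the final reserve, we obtain
$$\varphi(z_\star)^{1/2}\ge2^{-(K+2)T}\,r^{3TQ+1}\,2^{N_T/3}\ge2^{-T^2-T(3TQ+1)+3T^2(Q+1)}=2^{2T^2-T}>1 .\qquad∎$$

*Proof of Theorem 4.1.* We have $c\in R_0$, and $3r_K$ is less than the margin $\eta/8$ of $R_0$. By Lemma 4.2, both systems thus belong to $\mathcal C_n$ and have $\rho_\varepsilon<1$. Since $\|C\|_F^2$ is the mean of $\varphi$ on the unit circle, $\|C\|_2\le1$.

By Lemma 4.2 and (4.2), the two abscissas, and also the two radii, differ by at least $g_K-3r_K\ge(1-\eta)g_K$. The algorithm returns the same number for both systems, so it errs by at least half of this on one of them. ∎

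**Remark 4.3.** The examples have $p=n$, whereas $p\ll n$ is typical in applications. If an algorithm uses its evaluations only for the norm and its first two derivatives, as in [BM19], then the error bound already holds with $p\le\sqrt{2n(K+3)}$, though possibly without observability.

To see this, we apply the rank reduction of Barvinok and Pataki [Bar95, Pat98] to each final system. Consider all $M\succeq0$ whose forms reproduce its norm data and agree with its $\varphi$ on the $K$ curves, on $\operatorname{Re}z=\alpha_\varepsilon$, and on $|z|=\rho_\varepsilon$. By the maximum principle, they all have the same abscissa and radius. They are specified by at most $(K+2)(2n-1)+2Q\le2n(K+3)$ real linear equations. This nonempty closed convex set contains no line, so it has an extreme point. If that point has rank $p$, then $p^2$ is at most the number of equations. Otherwise, a small Hermitian perturbation supported on its range would be feasible with both signs.

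## 5 Matching upper bounds

Theorem 4.1 requires a dimension exponential in $K$. For single-input systems this is unavoidable, because the eigenvalues off the search curve can be put to use.

**Theorem 5.1.** *The following hold on $\mathcal C_n$. In parts 1 and 2, the abscissa needs no evaluations and the radius needs one per search.*

1. *With $K$ searches, bisection has error at most $2^{-K-3}$ for the abscissa and $3\cdot2^{-K-3}$ for the radius.*
2. *For $0<\delta\le\frac14$, either quantity can be found to within $\delta$ using $2\log_2n+2\log_2\log_2(1/\delta)+O(1)$ searches.*
3. *Any search can be replaced by $2n+1$ evaluations.*

*Proof.* The function $|\det(zI-A)|^2\varphi(z)$ is a polynomial of degree at most $2n$ along a line, and a trigonometric polynomial of degree at most $n$ along a circle. Part 3 follows by interpolation and Lemma 2.2.

Conversely, Lemma 2.2 shows that a vertical search with $\gamma=1$ determines $\varphi$ on its line. On a circle, either the pencil is singular and $\varphi\equiv1$ there, or its eigenvalues determine $1-\varphi$ up to a constant factor. One evaluation away from the zeros fixes that factor.

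Let $x_\star$ be the desired quantity. Let $\Gamma(x)$ be the line $\operatorname{Re}z=x$ or the circle $|z|=x$, as appropriate, and put $\psi(x)=\max_{\Gamma(x)}\varphi$. Then $\psi(x_\star)=1$, and we claim that
$$(\psi(x)-1)(x_\star-x)\ge\tfrac12(x_\star-x)^2\qquad(\tfrac14\le x\le1).\tag{5.1}$$
For circles, this follows because $x^2\psi(x)$ is nonincreasing, by the maximum principle for $zG(z)$. For lines, the same principle gives $\|G(z)\|_2\le1/|z|$ for $|z|\ge1$, so $\psi(2)\le\frac14$. By the three-lines theorem, $\ln\psi$ is convex. Its secant slope between $x_\star$ and $x$ is therefore at most $-\frac47\ln4$, which implies (5.1).

By (5.1), a search tells on which side of $x$ the value $x_\star$ lies. Part 1 follows, using the initial brackets $[\frac14,\frac12]$ and $[\frac14,1]$.

For part 2, we bound $G$ near $\Gamma(x_\star)$. On and beyond this curve, $\|G\|_2\le1$. For each eigenvalue $\lambda_j$ of $A$, counted with multiplicity, let $b_j$ be a Möbius function with its pole at $\lambda_j$ and modulus one on the curve. Explicitly,
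$$b_j(z)=\frac{z-2x_\star+\bar\lambda_j}{z-\lambda_j}\quad\text{or}\quad b_j(z)=\frac{x_\star^2-\bar\lambda_jz}{x_\star(z-\lambda_j)} .$$
On the side containing the spectrum, the maximum principle for $G/\prod b_j$ gives $\|G\|_2\le\prod|b_j|$. Within distance $\frac1{16}$ of the curve, we have $|z-\lambda_j|\ge\frac1{16}$ and hence $|b_j'|\le512$. Thus $\|G\|_2=O(1)$ within distance $1/(16n)$ of the curve. By Cauchy's estimates, the second directional derivatives of $\varphi$ are $O(n^2)$ within distance $1/(32n)$.

Now let $[x_0,x_1]$ contain $x_\star$ and have length $h\le1/(32n)$. Search along $\Gamma(x_0)$ and $\Gamma(x_1)$, and interpolate $\varphi$ linearly between them along horizontal or radial segments. Let $\hat\psi(x)$ be the maximum of this known interpolant on $\Gamma(x)$. Then $\hat\psi$ is continuous, agrees with $\psi$ at $x_0$ and $x_1$, and satisfies $|\hat\psi-\psi|=O(n^2h^2)$.

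Hence $\hat\psi(\hat x)=1$ for some $\hat x\in[x_0,x_1]$, and (5.1) gives $|\hat x-x_\star|=O(n^2h^2)$. Two searches have produced a bracket of length at most $\kappa_1n^2h^2$, for an absolute constant $\kappa_1\ge16$.

We first bisect until $\kappa_1n^2h\le\frac12$, which takes $2\log_2n+O(1)$ searches. Each further pair of searches reduces $\kappa_1n^2h$ to at most its square, so $\lceil\log_2\log_2(1/\delta)\rceil$ pairs suffice. ∎

Part 2 is a statement about information. The work of maximizing the scalar interpolants is not counted.

**Corollary 5.2.**

1. *For fixed $K\ge1$ and any $Q_n=o(n)$,*
$$\lim_{n\to\infty}e_\alpha(n,K,Q_n)=2^{-K-3},\qquad \liminf_{n\to\infty}e_\rho(n,K,Q_n)\ge2^{-K-3}.$$
*In contrast, $e_\alpha(n,K,2n+1)\le2^{-K-4}$.*
2. *Fix $0<\beta<1$ and allow $\lfloor n^\beta\rfloor$ evaluations. For all sufficiently large $n$ and $2^{-n}\le\delta\le2^{-8}$, the least number of searches with which a deterministic algorithm can guarantee error $\delta$ on $\mathcal C_n$ is*
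$$\Theta\big(\min\{\log n,\ \log(1/\delta)\}\big),$$
*for both the abscissa and the radius. The constants depend only on $\beta$.*

*Proof.* For part 1, Theorem 4.1 applies for each fixed $\eta$ once $n$ is large. Let $\eta\to0$ and use parts 1 and 3 of Theorem 5.1.

For part 2, Theorem 4.1 with $\eta=\frac12$ shows that any $(K,Q)$-algorithm with error at most $\delta$ satisfies
$$\max\{K,1\}\ge\min\Big\{\frac{\log_2(1/\delta)-5}{2},\ \frac1{2\kappa}\log_2\frac n{Q+1}\Big\}.$$
Under the hypotheses, the right side exceeds one and has the stated order. The upper bound follows from parts 1 and 2 of Theorem 5.1, since $\log_2\log_2(1/\delta)\le\log_2n$. ∎

## 6 Conclusion

Replacing eigenvalue computations by evaluations of the transfer function is effective in the experiments of [BM19], but its worst-case benefit is limited. For deterministic algorithms on $\mathcal C_n$ with a fixed number of searches, $o(n)$ evaluations give asymptotically no improvement over bisection for the abscissa, and at most a factor of three for the radius. Using arbitrary lines, other levels, higher derivatives, or the discarded eigenvalues does not change this.

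We have not settled whether randomized algorithms obey the same bound, or whether it holds for pseudospectra. It is also open whether systems with several inputs can force $\Omega(\log(1/\delta))$ searches in a dimension that is only polynomial in $\log(1/\delta)$.
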